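# Adding Actions Almost as Efficiently as a Clairvoyant

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent whose actions are written by a human must decide at which states to ask for more. We measure such an agent against a clairvoyant, who has read everything the human would ever propose and spends $B$ queries in the best possible way. We consider tasks whose states are outcome histories and whose outcomes are noisy. The human's behavior varies independently from state to state, under an unknown law that may depend on depth. For any fixed accuracy, we give a selector that matches the clairvoyant using $B\cdot\mathrm{polylog}(B)$ queries, whatever the horizon and the number of states. It needs no model of the human, learns what actions do by trying them, and runs in polynomial time. Its exponent in the accuracy is within $1/2$ of optimal, and the guarantee is impossible if any one of our three assumptions is dropped. For tasks without noise, we show that a known human can still be queried almost Bayes-optimally.

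## 1 Introduction

Picture a tutoring program that talks a student through a problem. After each message the student responds in one of a few ways, and the next message has to fit the conversation so far. A teacher writes the messages. There are exponentially many conversations, the teacher has time for a few thousand messages, and nobody knows in advance where she will have a good idea. Where should she be asked to write?

Mandel et al. (2017) posed this question and answered it with a heuristic, Expected Local Improvement (ELI). They wanted a rule that raises performance quickly, sacrifices nothing in the long run, and is cheap to compute. They showed that ELI eventually finds near-optimal actions, but gave no bound on the effort this takes. They set Bayesian planning aside as too expensive.

The most demanding standard for such a rule is a *clairvoyant* with $B$ queries. No selector with that budget can do better, whatever its prior or computing power. The standard looks out of reach, because the best message now depends on which messages will be written for all the conversations that might follow. Querying each state in proportion to the largest probability of reaching it does come within $\epsilon$ of the clairvoyant. However, it takes on the order of $(B/\epsilon)^{\kappa}$ queries, where $\kappa>1$ measures how precisely actions can steer.

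In this paper we show that the exponent can be removed from $B$. Our selector, Lookahead with Stand-Ins (LSI), needs only

$$B\,\epsilon^{-\kappa-1/2}\,\mathrm{polylog}(B/\epsilon)$$

queries (Theorem 1). Every selector needs a constant times $B\epsilon^{-\kappa}$ (Theorem 2). The reason for the saving is that noise averages out luck that lies far ahead. How good the human tends to be at distant states matters a great deal, but what she writes at any one of them matters very little. The agent can therefore plan with proposals borrowed from a few other states, and pay for the real ones only when its policy comes near.

## 2 Problem Setup

We use the outcome formulation of Mandel et al. There are $O\ge2$ outcomes and episodes last $\tau$ steps. The agent knows the next state $T(s,o)$ and the reward $R(s,o)\ge0$. Rewards are scaled so that no episode earns more than 1. We identify an action with its distribution $x$ over outcomes, which the agent can learn only by trying it.

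Each state $s$ has a *script* $(x_{s,0},x_{s,1},\dots)$. The agent starts with $x_{s,0}$, and its $j$-th query at $s$ returns $x_{s,j}$. A policy $\pi$ chooses an index $\pi(s)\ge0$ at every state, so owning its actions takes $\sum_s\pi(s)$ queries. Write $V^\pi$ for its value. The clairvoyant obtains

$$V_B=\max\Big\{V^\pi:\ \sum_s\pi(s)\le B\Big\},$$

which is a function of the realized scripts. A *selector* runs episodes, makes queries, and outputs a policy whose actions it owns. We make three assumptions.

- **A1 (Histories).** The states are the outcome strings of length less than $\tau$. Episodes start at the empty string $\varnothing$, and $T(s,o)=so$. The strings of length $h$ form *layer* $h$.
- **A2 (Noise).** For a known $\gamma\in(0,1/O)$, every action gives every outcome probability at least $\gamma$.
- **A3 (A common expert).** The scripts are independent, and those in the same layer have the same unknown law.

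Nothing is assumed about dependence inside a script. For example, each state may draw its own proposal distribution from an unknown prior. The human may improve with practice at a state, or be useless at most states.

Let $S$ be the number of states, and put

$$\rho=1-(O-1)\gamma,\qquad c=\rho^2+(O-1)\gamma^2,\qquad \kappa=\frac{\ln O}{\ln(1/\rho)}.$$

Let $e_o$ be the action that puts probability $\rho$ on $o$ and $\gamma$ on each other outcome. Every action is a mixture of the $e_o$. Hence $x(o)\le\rho$ and $\sum_o x(o)^2\le c<1$. With two outcomes whose probabilities stay between $0.3$ and $0.7$, we have $\kappa\approx1.94$.

## 3 Related work

**Growing Action Sets** The closest work is Mandel et al. (2017), whose guarantee concerns the limit of infinitely many queries. Berry et al. (1997) study drawing new arms at a single state. Xu et al. (2025) bound regret in a one-step contextual problem where each newly generated action fits its context perfectly. Shah et al. (2026) study learning in tree-shaped decision processes with a fixed action set. In these last three settings, the worth of an action never depends on actions yet to be written.

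**Costly Search** Weitzman (1979) solved search among independent alternatives with known distributions, and Boodaghians et al. (2020) added order constraints. Hay et al. (2012) treat the choice of computations as a Bayesian decision problem. Our first lower bound hides a rare good draw among many sources, as Nishihara, Lopez-Paz, and Bottou (2016) do for extreme bandits. Theorem 3 charges lucky draws to the queries that produced them, an idea related to the amortization of Kleinberg, Waggoner, and Weyl (2016).

**Prophets and Lookahead** Rehearsing on a sample is a standard device in prophet inequalities (Azar, Kleinberg, and Weinberg 2014; Rubinstein, Wang, and Weinberg 2020). Merlis, Baudry, and Perchet (2024) quantify the worst-case value of seeing rewards in advance. In those problems observation is free, while here it is the scarce resource.

**Local Planning** Sparse sampling plans at a cost independent of the number of states but exponential in the horizon (Kearns, Mansour, and Ng 2002). Dividing a simulation budget down a tree in proportion to probabilities is also familiar (e.g., Frankston and Howard 2026). The principle that distant random data has little influence on a local decision is known as correlation decay (Gamarnik, Goldberg, and Weber 2014). We obtain it from the noise in the environment, through an inequality of Talagrand (1995), with no condition on the shape of the data's law.

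## 4 Lookahead with Stand-Ins (LSI)

Three things separate the agent from the clairvoyant:

- A shared budget couples all parts of the tree.
- The value of an action depends on scripts that have not been bought and whose law is unknown.
- The outcome distributions of the actions that have been bought are also unknown.

We treat these in turn. Until the last step, we work with a tree cut off at layer $D$, and we let the agent see the distribution of each action it owns. A *world* assigns a script obeying A2 to each state in layers $0,\dots,D-1$. It also assigns a terminal reward $U(u)\ge0$ to each $u$ in layer $D$, such that every path earns at most 1 in total.

### Replacing the budget by allowances

Fix an integer $L\ge1$ and let $q=1-1/(2D)$, so that $q^D\ge1/2$. Let $G$ consist of $0$ and those numbers $L,Lq,Lq^2,\dots$ that are at least 1. Then $|G|\le 2D\ln L+2$. Write $\langle y\rangle$ for the largest element of $G$ not exceeding $y$.

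A policy $\pi$ passes an *allowance* down the tree:

$$b(\varnothing)=L,\qquad b(so)=\langle b(s)\,x_{s,\pi(s)}(o)\rangle. \tag{1}$$

If $d(s)$ is the probability that $\pi$ reaches $s$, then

$$b(s)\le L\,d(s)\le 2\max(b(s),1). \tag{2}$$

The first inequality holds because we round down. For the second, we may suppose that $Ld(s)\ge2$. Whenever $y\le L$ and $qy\ge1$, we have $\langle y\rangle\ge qy$. Induction along the path to $s$ therefore gives $b(u)\ge q^{|u|}Ld(u)\ge Ld(u)/2\ge1$ at each state $u$ on that path, including $s$.

The best value obtainable without exceeding any allowance is given by $\Phi(u,b)=U(u)$ in layer $D$ and

$$\Phi(s,b)=\max_{0\le j\le b}\ \sum_o x_{s,j}(o)\Big[R(s,o)+\Phi\big(so,\langle b\,x_{s,j}(o)\rangle\big)\Big]. \tag{3}$$

All these values lie in $[0,1]$.

**Lemma 1.** ***(Allowances suffice)*** *In any world, a policy with $\sum_s\pi(s)\le B$ has $V^\pi\le\Phi(\varnothing,L)+2B/L$.*

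*Proof.* Let $F=\{s:\pi(s)>b(s)\}$. For $s\in F$ we have $\pi(s)\ge\max(b(s),1)$, so $d(s)\le2\pi(s)/L$ by (2). Thus $\pi$ enters $F$ with probability at most $2B/L$. It remains to show that

$$V^\pi(s)\le\Phi(s,b(s))+\Pr(\pi\text{ visits }F\text{ starting from }s).$$

This is trivial for $s\in F$. At any other state the action of $\pi$ is a candidate in (3), so the bound follows by backward induction. ∎

### Estimating the value of unwritten actions

We use the following form of Talagrand's convex distance inequality (Talagrand 1995; Ledoux 2001, Chapter 4). Let $f$ be a real function on a product probability space. Suppose that for every $y$ there are weights $w_i(y)\ge0$ with $\sum_i w_i(y)^2\le\sigma^2$ such that

$$f(y)\le f(y')+\sum_i w_i(y)\,\mathbf 1[y_i\ne y_i']\qquad\text{for all }y'.$$

Then $f$ differs from a median by $t$ or more with probability at most $4\exp(-t^2/(4\sigma^2))$.

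**Lemma 2.** ***(One distant layer can be swapped)*** *Let $1\le\ell\le k<D$, let $a$ be in layer $k-\ell$, and let $b\in G$. Fix $U$ and all scripts outside layer $k$. Write $\Phi(a,b)=f(y)$, where $y$ lists the scripts of the $O^\ell$ descendants of $a$ in layer $k$. If $Y$ and $Y'$ have the same product law, then, however they depend on each other,*

$$\Pr\big(|f(Y)-f(Y')|\ge\alpha\big)\le8\exp\big(-\alpha^2/(16c^\ell)\big).$$

*Proof.* Given $y$, start at $(a,b)$ and follow maximizers of (3) for $\ell$ steps. This reaches each descendant $u$ with some probability $w_u$ and some allowance $b_u$. Each step multiplies the sum of squared probabilities by at most $c$, so $\sum_u w_u^2\le c^\ell$.

The same $\ell$ steps are available under $y'$. They earn the same rewards and produce the same $w_u$ and $b_u$. The value $\Phi(u,b_u)$ depends on layer $k$ only through the script of $u$. It is therefore unchanged if $y_u=y_u'$, and it changes by at most 1 otherwise. So Talagrand's condition holds with $\sigma^2=c^\ell$. Apply his inequality to $Y$ and to $Y'$, with a common median and $t=\alpha/2$. ∎

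The lemma does not allow us to replace distant states by their average value. Decisions just above layer $k$ exploit the differences between its states, and that gain must be forecast. What the lemma requires is a realistic sample. It requires this only below each $a$ separately, so *one sample can serve the whole layer*.

For $s$ in a layer $k\ge\ell$, define its *reference state* by changing the first $k-\ell$ outcomes of $s$ to 1. Each such layer has $O^\ell$ reference states. We call the script of the reference state the *stand-in* for the script of $s$.

For $k\ge\ell$, let $W_k$ be the world that uses true scripts in layers before $k$ and stand-ins from layer $k$ onward. The rewards $R$ and $U$ are never altered. For $k\ge D$, this is the true world. Write $\Phi_k$ for (3) in $W_k$, and $\Phi$ for (3) in the true world.

**Algorithm LSI.**

1. For $\ell\le k<D$, query each reference state of layer $k$ exactly $\lfloor L\rho^k\rfloor$ times. Set $b(\varnothing)=L$.
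2. For $h=0,\dots,D-1$, and for each $s$ in layer $h$:
   - For $0\le i\le\ell$ with $h+i<D$, query each descendant of $s$ at distance $i$ until it has at least $\lfloor b(s)\rho^i\rfloor$ proposals.
   - Let $\pi(s)$ be an index attaining $\Phi_{h+\ell+1}(s,b(s))$, and set the children's allowances by (1).

The algorithm owns everything it consults. At distance $i$ from $s$, recursion (3) uses only indices up to $b(s)\rho^i\le L\rho^{h+i}$. Step 2 has bought these when $i\le\ell$, and step 1 has bought the stand-ins when $i>\ell$.

**Lemma 3.** ***(Lookahead suffices)*** *Suppose the scripts in layers before $D$ satisfy A2 and A3 and are independent of $U$. Then LSI makes at most $2DL(O\rho)^\ell$ queries. Except with probability $8O^D|G|\exp(-\alpha^2/(16c^\ell))$, its policy satisfies*

$$V^\pi\ge\Phi(\varnothing,L)-2D\alpha.$$

*Proof.* Step 1 costs at most $O^\ell L\rho^k\le L(O\rho)^\ell$ in layer $k$. In step 2 we have $b(so)\le\rho\,b(s)$. So the largest demand on a state of layer $k$ comes from its ancestor at distance $i=\min(k,\ell)$. By (2), the allowances in a layer sum to at most $L$. Since $O\rho\ge1$, step 2 costs at most $L(O\rho)^i\le L(O\rho)^\ell$ in layer $k$. This proves the query bound.

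The worlds $W_k$ and $W_{k+1}$ differ only in layer $k$. Every stand-in comes from its own layer, so the rest of these two worlds is independent of the scripts of layer $k$. Condition on that rest. Below any $a$ in layer $k-\ell$, the true scripts of layer $k$ are $O^\ell$ independent draws from the layer's law. So are the stand-ins, because these descendants have distinct reference states.

By Lemma 2 and a union bound, outside an event of the stated probability,

$$|\Phi_{h+\ell}(a,b)-\Phi_{h+\ell+1}(a,b)|\le\alpha\quad\text{for all }h<D,\ a\text{ in layer }h,\ b\in G. \tag{4}$$

When $h+\ell\ge D$, the two worlds coincide and there is nothing to prove.

We use (4) twice. First, averages and maxima do not enlarge a uniform error. So (4) propagates through (3) to give $|\Phi_k(\varnothing,L)-\Phi_{k+1}(\varnothing,L)|\le\alpha$ for $\ell\le k<D$. Summing over $k$,

$$\Phi_\ell(\varnothing,L)\ge\Phi(\varnothing,L)-D\alpha. \tag{5}$$

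Second, we claim that $V^\pi(s)\ge\Phi_{h+\ell}(s,b(s))-(D-h)\alpha$ for $s$ in layer $h$. This holds in layer $D$. Assume it in layer $h+1$. The world $W_{h+\ell+1}$ uses the true script at $s$, and $\pi(s)$ is a maximizer there. Hence

$$V^\pi(s)\ge\Phi_{h+\ell+1}(s,b(s))-(D-h-1)\alpha.$$

Now (4) proves the claim in layer $h$. It applies to the data-dependent allowance $b(s)$ because it holds for every $b\in G$. Combining the case $h=0$ with (5) completes the proof. ∎

### Estimating the value of existing actions

We return to the full problem. Given $B$, $\epsilon$ and $\delta$, set

$$L=\Big\lceil\frac{12B}{\epsilon}\Big\rceil,\qquad D=\min\Big(\tau,\Big\lceil\frac{\ln L}{\ln(1/\rho)}\Big\rceil\Big),\qquad\alpha=\frac{\epsilon}{4D},\qquad\beta=\frac{\epsilon}{8(D+1)},$$

$$\eta=\frac{\alpha^2}{16\ln(16\,O^D|G|/\delta)},\qquad m=\Big\lceil\frac{2O^2}{\beta^2}\ln\frac{4\,O^{D+1}(L+2)}{\delta}\Big\rceil.$$

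Let $\ell$ be the least positive integer with $c^\ell\le\eta$.

From layer $D$ onward, the agent plays only initial actions. It estimates their value $U(u)$ at each $u$ in layer $D$ by averaging $m$ observed returns. If $D=\tau$, then $U=0$.

When LSI needs the distribution of an action, the agent tries that action $m$ times. It then replaces the empirical frequencies by a distribution obeying A2 that is nearest in the 1-norm, breaking ties by a fixed rule. LSI runs on these estimates.

**Theorem 1.** ***(Near-clairvoyance)*** *Assume A1–A3. Let $B\ge1$ be an integer and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, LSI outputs a policy with $V^\pi\ge V_B-\epsilon$. It never makes more than*

$$C\,B\,\epsilon^{-\kappa-1/2}\,\ln^{2\kappa}\!\Big(\frac{B}{\epsilon\delta}\Big)$$

*queries. Its expected numbers of episodes and arithmetic operations are polynomial in $B$, $1/\epsilon$ and $\ln(1/\delta)$. The constant $C$ and these polynomials depend only on $O$ and $\gamma$.*

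*Proof.* **The estimated world.** Imagine that $m$ outcomes are drawn in advance for every action of index at most $L$ in layers before $D$, whether or not it is bought. Do the same for the returns from layer $D$. This defines an estimated world that does not depend on the agent's choices.

Its scripts take finitely many values and satisfy A2 and A3. They are independent of its terminal rewards, which involve only deeper layers. Every path earns at most 1, since the terminal rewards are averages of actual returns. The agent runs exactly LSI in this world. By the choice of $\ell$, Lemma 3 fails there with probability at most $\delta/2$.

There are at most $O^{D+1}(L+2)$ frequencies and average returns. By Hoeffding's inequality, all are accurate to $\beta/(2O)$, except with probability $\delta/2$. Projection at most doubles the error in the 1-norm, so every estimated action is then within $\beta$ of the truth in that norm.

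Consider a policy that uses indices at most $L$ and plays initial actions from layer $D$ onward. By backward induction, its true value $V$ and its estimated value $\hat V$ differ by at most $(D+1)\beta$.

**Value.** Take the clairvoyant's policy and reset its indices to zero from layer $D$ onward. Call the result $\pi'$. At most $B$ states change, and each is reached with probability at most $\rho^D\le1/L$. So $V^{\pi'}\ge V_B-B/L$.

Lemmas 1 and 3, applied in the estimated world, give $\hat V^\pi\ge\hat V^{\pi'}-2B/L-2D\alpha$. Therefore

$$V^\pi\ \ge\ V_B-\frac{3B}{L}-2D\alpha-2(D+1)\beta\ \ge\ V_B-\epsilon.$$

**Queries.** We first relate $c$ to $\kappa$. The function $g(t)=\ln(1+e^t)$ is log-concave, since $gg''\le(g')^2$ reduces to $\ln(1+e^t)\le e^t$. Put $r=(1-\rho)/\rho$, so that $c/\rho^2=1+r^2/(O-1)$. The midpoint of $\ln(O-1)$ and $\ln(r^2/(O-1))$ is $\ln r$. Log-concavity then gives

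$$\ln O\cdot\ln(c/\rho^2)\le\ln^2(1+r)=\ln^2(1/\rho).$$

Equivalently, $\ln(1/c)\ge(2-1/\kappa)\ln(1/\rho)$. Since $\ln(O\rho)=(\kappa-1)\ln(1/\rho)$,

$$\frac{\ln(O\rho)}{\ln(1/c)}\le\frac{\kappa(\kappa-1)}{2\kappa-1}\le\frac{2\kappa-1}{4}.$$

We have $c^{\ell-1}>\eta$, so $(O\rho)^\ell\le O\,\eta^{-(2\kappa-1)/4}$.

Let $\Lambda=\ln(B/(\epsilon\delta))$. Up to constant factors, $D$ is at most $\Lambda$, $L$ is at most $B/\epsilon$, and $1/\eta$ is at most $\Lambda^3/\epsilon^2$. The bound $2DL(O\rho)^\ell$ is thus at most $CB\epsilon^{-\kappa-1/2}\Lambda^{(6\kappa+1)/4}$. Finally, $(6\kappa+1)/4\le2\kappa$.

**Episodes and time.** Every episode reaches any given state in layers up to $D$ with probability at least $\gamma^D$. The agent needs at most $mO^D(L+2)$ samples, and each takes at most $\gamma^{-D}$ episodes in expectation. It solves (3) in $D$ worlds, each with at most $O^D|G|$ entries and $L+1$ candidates per entry. Both $O^D$ and $\gamma^{-D}$ are polynomial in $L$. ∎

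The budget need not be known. Run LSI for $i=0,1,2,\dots$ with $B=2^i$, $\epsilon=1/(i+2)$ and failure probability $2^{-i-1}\delta$, reusing old proposals and drawing fresh episodes. With probability at least $1-\delta$, every run succeeds. The effort through run $i$ exceeds $2^i$ only by a factor polynomial in $i$ and $\ln(1/\delta)$. The values converge to $\sup_B V_B$, so this is a non-starving guarantee with a rate.

A simulated expert can also replace the common law in A3. Suppose the scripts are independent with arbitrary laws, and the agent has one independent simulated script for each state. It can estimate these in the same way, from simulated outcomes, and use them as stand-ins. Lemma 2 needs only that the two product laws agree, so Theorem 1 still holds.

## 5 Testing the Assumptions

We now examine domains built to be hard. A selector *solves* an instance if it outputs a policy of value at least $V_B-\epsilon$ with probability at least $2/3$. Let $N$ be the most queries it ever makes. The following bounds hold even if it has unlimited episodes and sees the distribution of every action it owns. Put $\Delta=\rho-1/O$.

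**Theorem 2.** ***(Limits)***

*(a) Under A1–A3, for every $\epsilon<\Delta$ and all large $B$, some instance requires $N\ge B(\Delta/\epsilon)^\kappa/(12O)$.*

*(b) Without A2, at $\epsilon=1/4$, instances with arbitrarily large $S$ require $N\ge BS/24$.*

*(c) Without A1, at $\epsilon=1/10$, instances with arbitrarily large $S$ require $N$ to be at least a constant times $BS/(\ln\ln S)^2$.*

*(d) Suppose the scripts are independent but their unknown laws may differ within a layer. For every $K$ there is a $\gamma>0$ such that, at $O=2$, $\epsilon=1/4$ and arbitrarily large $B$, no selector solves every instance with $N\le B^K$.*

*Proof.* **The cost of accuracy (a).** Let $k$ be the largest integer with $\Delta\rho^k>\epsilon$, and let $\tau=k+1$. Take $B\ge2Ok+4$ and put $n=\lfloor B/2\rfloor$.

Before layer $k$, every script is $(e_1,\dots,e_O,e_O,\dots)$ and there is no reward. In layer $k$, outcome 1 pays 1, other outcomes pay nothing, and the initial action is uniform. Each proposal there is independently *good* (equal to $e_1$) with probability $p=2/(nO^k)$, and is uniform otherwise.

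Except with probability at most $e^{-2}$, some state has a good action among its first $n$ proposals. The clairvoyant buys it, along with the actions that steer toward it, for at most $n+(O-1)k\le B$ queries. Then $V_B\ge1/O+\Delta\rho^k>1/O+\epsilon$.

A selector that receives no good proposal has value exactly $1/O$. It receives one with probability at most $Np$. So $Np\ge2/3-e^{-2}>1/2$, and

$$N\ge nO^k/4\ge BO^k/12. \tag{6}$$

By the choice of $k$, we have $O^{k+1}=\rho^{-\kappa(k+1)}\ge(\Delta/\epsilon)^\kappa$, which gives (a).

**Noiseless outcomes (b).** Use the same domain with $\gamma=0$ and any $k$. A good proposal is now worth $\Delta\ge1/2$ at every depth. So (6) holds, and $S\le2O^k$.

**Merging histories (c).** Take $O=2$ and $\gamma=1/4$. Replace each of the first $k$ steps by a block of $t$ steps, where $t$ is the least odd integer that is at least $8\ln(2k)$. A state records the majority outcome of each completed block and the two outcome counts in the current block. The scripts before the last layer are again $(e_1,e_2,e_2,\dots)$. The $2^k$ states of the last layer are as in (a). Then $2^k\le S\le2^k(t^2+1)$.

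With at most $kt^2$ queries, the clairvoyant can favor a chosen outcome throughout each block on its route. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-t/8}\le1/(2k)$. The clairvoyant thus reaches any chosen last state with probability at least $1/2$, so a good proposal is worth at least $1/8>\epsilon$. For $B\ge2kt^2+4$, bound (6) follows as before. Since $k\le\log_2S$, this gives (c).

**Different types of experts (d).** Take $O=2$, $\gamma\le1/8$ and $\tau=k+1$. Keep the rewards and the scripts before layer $k$ as in (a). Choose a secret outcome $z(s)$ independently and uniformly at each state before layer $k$. Call a state *near* if the path to it departs from $z$ at most $2\gamma k$ times. In layer $k$, the initial action is $e_2$. Every proposal there is $e_1$ at near states and $e_2$ elsewhere.

Let $\theta$ be the binary entropy of $2\gamma$. Each layer has at most $\sum_{i\le2\gamma k}\binom ki\le2^{\theta k}$ near states. With $B=\lceil(k+1)2^{\theta k}\rceil$, the clairvoyant queries each near state once and favors $z$ while it remains near. By Markov's inequality it ends at a near state with probability at least $1/2$. Hence $V_B\ge1/2$.

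A selector that never queries a near state of layer $k$ has value $\gamma<1/4$. Until it makes such a query, it receives the same answers for every $z$. Each fixed state of layer $k$ is near with probability at most $2^{(\theta-1)k}$. So for some $z$, the selector succeeds with probability at most $N2^{(\theta-1)k}$. For that $z$ the scripts are deterministic, and therefore independent.

Choose $\gamma$ so small that $(1-\theta)/\theta>K$. For large $k$, success requires $N\ge\frac23\,2^{(1-\theta)k}>B^K$. ∎

**A known expert** Part (b) puts the clairvoyant out of reach when there is no noise. We can still compete with the Bayes-optimal selector if proposals are independent draws from known distributions. In that case no lookahead is needed.

**Theorem 3.** ***(Top-down selection)*** *Assume A1 only. Suppose the initial actions are known, all proposals are independent, and those at $s$ are drawn from a known finitely supported law $p_s$. Suppose each proposal's outcome distribution is revealed on receipt. For $B\ge1$ and $\epsilon\in(0,1/2]$, there is a selector whose expected value is at least that of every adaptive $B$-query selector, minus $\epsilon$. It makes at most $C'B\tau^2\epsilon^{-1}\ln^2(2B\tau/\epsilon)$ queries, where $C'$ is an absolute constant. Its number of arithmetic operations is polynomial in the size of the tree, the support sizes, $B$ and $1/\epsilon$.*

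*Proof.* Take $D=\tau$. The proof of (2) did not use noise. Set $\Psi=0$ in layer $\tau$, and define

$$Q(s,b,x)=\sum_o x(o)\big[R(s,o)+\Psi(so,\langle b\,x(o)\rangle)\big],\qquad\Psi(s,b)=\mathbb E\max_{0\le j\le b}Q(s,b,x_{s,j}).$$

Each expectation can be computed by sorting the support of $p_s$ by $Q$.

Our selector works downward from allowance $L$. At $s$ it makes $\lfloor b(s)\rfloor$ queries and keeps the action with the largest $Q(s,b(s),\cdot)$. It makes at most $\tau L$ queries. By independence, its expected value is $\Psi(\varnothing,L)$.

Let $a=\epsilon/(2\tau)$ and $\lambda=\ln(1/a)\ge1$. Call $x$ *lucky for* $(s,b)$ if $Q(s,b,x)>\Psi(s,b)+a$. An initial action is never lucky.

Let $p$ be the probability that a proposal is lucky for $(s,b)$, and let $r$ be the probability that none of $\lfloor b\rfloor$ proposals is. If $p>0$, then $\Psi(s,b)+a<1$. Also $\Psi(s,b)\ge(1-r)(\Psi(s,b)+a)$. Together these give $a\le r\le e^{-p\lfloor b\rfloor}$. In every case, including $b=0$, we get

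$$p\max(b,1)\le2\lambda. \tag{7}$$

Now let $\pi$ be the output of any $B$-query selector, with allowances given by (1). Let $F$ be the set of states whose chosen action is lucky for $(s,b(s))$. Backward induction, as in Lemma 1, gives

$$V^\pi\le\Psi(\varnothing,L)+\tau a+\sum_{s\in F}d(s).$$

The allowances may depend on everything that selector saw, so we sum over all their possible values. By (2),

$$\sum_{s\in F}d(s)\le\frac2L\sum_{(s,x)\text{ received}}\ \sum_{b\in G}\max(b,1)\,\mathbf 1[x\text{ is lucky for }(s,b)].$$

Each received proposal is a fresh draw given the past. By (7), the right side has expectation at most $4\lambda|G|B/L$. This is at most $\epsilon/2$ once $L\ge8\lambda(2\tau\ln L+2)B/\epsilon$. Some integer $L\le C'B\tau\epsilon^{-1}\ln^2(2B\tau/\epsilon)$ satisfies that condition. Since $\tau a=\epsilon/2$, the theorem follows. ∎

## 6 Conclusion

On noisy history trees with a common expert, knowing everything the human will write saves only a polylogarithmic factor in effort at any fixed accuracy. A selector achieves this by looking a few steps past its current policy and borrowing proposals to stand in for the rest.

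The result has limits. It concerns the policy that is output, and does not bound the reward lost while learning. Its exponents grow as the noise shrinks, which for queries is unavoidable. It does not cover the chains and gridworlds on which ELI was tested, and Theorem 2(c) rules out such a guarantee on general graphs.

Several questions remain. Where between $\kappa$ and $\kappa+1/2$ does the true exponent lie? Is the polylogarithmic factor in $B$ necessary? And does the theorem survive when histories merge, provided no policy can steer reliably to any one distant state?
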